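\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Equation $X(AX)^{p-1}=B$ and Its Variety of Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

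\begin{document}
\maketitle

\begin{abstract}
We solve the equation $X(AX)^{p-1}=B$ for every $p\ge2$ and arbitrary real or complex matrices $A,B$ of sizes $m\times n$ and $n\times m$. This extends K\k{e}dzierski's solution of the Riccati equation $XWW^*WX=W^*$. Solvability is decided by explicit inequalities in the ranks of alternating products of $A$ and $B$, together with a condition on the negative eigenvalues of $AB$ when the field is real and $p$ is even. All solutions are given by one formula. Over the complex numbers we determine the connected components of the solution set, its irreducible components and their dimensions. In particular, the $p$-th roots of a nilpotent complex matrix, if there are any, form an irreducible variety.
\end{abstract}

\section{Introduction}
K\k{e}dzierski showed in~\cite[Theorem~5.1]{Ked} that, for a real or complex matrix with singular value decomposition $W=U\diag(\Sigma_r,0)V^*$ and $\Sigma_r$ invertible,
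\begin{equation}\label{eq:source}
XWW^*WX=W^*\Longleftrightarrow X=V\diag(\Sigma_r^{-1}D,X_0)U^*,
\end{equation}
where $D$ is an involution commuting with $\Sigma_r$ and $X_0$ is arbitrary. The two coefficients of this equation share their singular vectors, and the proof rests on the diagonalizability of the associated block matrix. We remove every relation between the coefficients, and also the restriction on the degree. That is, we solve
\begin{equation}\label{eq:main}
X(AX)^{p-1}=B,\qquad p\ge2,
\end{equation}
for all $A\in\bK^{m\times n}$ and $B\in\bK^{n\times m}$, where $\bK=\bR$ or $\bC$. For $p=2$ this is the Riccati equation $XAX=B$. In contrast to~\eqref{eq:source}, there may be no solution, and different irreducible components of the solution set may meet.

The singular value decomposition is replaced by the contragredient canonical form~\cite{DP,HM}. It produces integers $b_j,c_j,e_j,w_j$, which are linear combinations of ranks of alternating products of $A$ and $B$. We prove in Theorem~\ref{thm:main} that~\eqref{eq:main} has a complex solution if and only if
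\begin{equation}\label{eq:crit}
\left\lceil\frac{w_j-e_j}{p}\right\rceil+\sum_{k=i}^{j-1}\max(b_k,c_k)\le\left\lfloor\frac{w_i}{p}\right\rfloor
\qquad\text{for }1\le i\le j\le\rank A+1.
\end{equation}
Over $\bR$, for even $p$, the Jordan blocks of $AB$ with negative eigenvalues must in addition occur in equal pairs. In the bases $U,V$ of the canonical form, the solutions are
\[X=V\diag(Y,\,TX_\tau S^{-1})U^{-1}.\]
Here $Y$ is a $p$-th root of a fixed invertible matrix, $X_\tau$ belongs to an explicit finite list of $0$--$1$ matrices, and $(S,T)$ is an invertible solution of a linear system. For $\bK=\bC$, Theorem~\ref{thm:components} lists the irreducible components of a nonempty solution set and gives their dimensions. It also shows that the number of connected components is
\begin{equation}\label{eq:kappa}
\kappa=\prod_{\lambda\ne0}\prod_{k\ge1}\binom{\mu_{\lambda,k}+p-1}{p-1},
\end{equation}
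where $\mu_{\lambda,k}$ is the number of Jordan blocks of $AB$ of size $k$ with eigenvalue $\lambda$.

For invertible $A$, equation~\eqref{eq:main} is the root problem $(AX)^p=AB$. Its solutions are described in~\cite[Chapter~VIII]{Gant}, and the existence criterion is due to Cross and Lancaster~\cite{CL} for $p=2$ and to Psarrakos~\cite{Ps} for all $p$. De Seguins Pazzis~\cite{dSP} proved that the $p$-th roots of a nilpotent complex matrix form a path-connected set. Corollary~\ref{cor:irreducible} strengthens this to irreducibility. Kressner and Liu~\cite{KL} applied structured contragredient forms to $XAX=B$ with symmetric or skew-symmetric coefficients, and characterized the existence of symmetric solutions. The abstract of~\cite{Ohio} announces necessary and sufficient conditions for $XAX=B$ and a determination of its solutions. We have not seen the text of that note, so we claim no priority for the mere existence of a criterion or of a general solution when $p=2$. We know of no earlier source for the inequalities~\eqref{eq:crit} with arbitrary $A$, or for Theorem~\ref{thm:components}, even when $p=2$.

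\section{Notation}
Throughout, $\bK$ is $\bR$ or $\bC$, the integer $p\ge2$ is fixed, and $x_+=\max(x,0)$. Blocks with no rows or no columns are allowed. We write $W^*$ for the conjugate transpose and $W^+$ for the Moore--Penrose inverse of $W$.

A \emph{pair} is an element $(A,X)$ of $\bK^{m\times n}\times\bK^{n\times m}$. It is \emph{nilpotent} if $AX$ is nilpotent. The group $GL_m(\bK)\times GL_n(\bK)$ acts by
\[(S,T)\cdot(A,X)=(SAT^{-1},TXS^{-1}),\]
and pairs in one orbit are \emph{equivalent}. Put
\[M(A,X)=\left[\begin{array}{c|c}0&A\\\hline X&0\end{array}\right],\qquad \Phi(A,X)=\bigl(A,X(AX)^{p-1}\bigr).\]
The map $\Phi$ commutes with the action and with direct sums. The \emph{ranks} of a pair are, for $i\ge0$,
\[\rho_i^{00}=\rank A(XA)^i,\quad \rho_i^{10}=\rank(AX)^i,\quad \rho_i^{01}=\rank(XA)^i,\quad \rho_{i+1}^{11}=\rank X(AX)^{i},\]
together with $\rho_0^{11}=m+n-\rank A$. They are invariant under equivalence and additive on direct sums. For $\alpha,\beta\in\{0,1\}$ and $j\ge 0$,
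\begin{equation}\label{eq:fixed}
\rho_j^{\alpha\beta}\bigl(\Phi(A,X)\bigr)=\rho_{pj}^{\alpha\beta}(A,X).
\end{equation}

Let $k\ge0$ and $\eps,\delta\in\{0,1\}$. The \emph{string} $[k,\eps,\delta]$ is the pair acting on the bases $u_{1-\eps},\ldots,u_k$ of $\bK^{k+\eps}$ and $v_1,\ldots,v_{k+\delta}$ of $\bK^{k+\delta}$ by
\[Av_i=u_i,\qquad Xu_i=v_{i+1},\]
where a vector with index out of range is zero. Its matrix $M$ is a single nilpotent Jordan block of size $2k+\eps+\delta$, up to the order of the basis. The string $[0,0,0]$ is empty and is ignored in direct sums. Counting basis vectors gives
\begin{equation}\label{eq:ranks}
\rho_i^{\alpha\beta}[k,\eps,\delta]=(k+\alpha\eps+\beta\delta-i)_+.
\end{equation}
A \emph{type} is a finite multiset of nonempty strings, identified with their direct sum. For types of the same size we write $\tau\le\tau'$ if every rank of $\tau$ is at most the corresponding rank of $\tau'$.

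\section{Preliminaries}
The three lemmas of this section are standard. The first is the contragredient canonical form, cf.~\cite{DP,HM}.

\begin{lemma}\label{lem:canonical}
For any pair $(A,B)$ there are invertible matrices $U,V,C$ over $\bK$ such that
\begin{equation}\label{eq:canonical}
A=U\diag(I,A_0)V^{-1},\qquad B=V\diag(C,B_0)U^{-1},
\end{equation}
where $(A_0,B_0)$ is a direct sum of strings. Let $a_j$ $(j\ge1)$ and $b_j,c_j,d_j$ $(j\ge0)$ be the multiplicities in this sum of
\[[j,0,0],\quad[j,1,0],\quad[j,0,1],\quad[j,1,1],\]
respectively. With $\Delta_j^{\alpha\beta}=\rho_j^{\alpha\beta}-\rho_{j+1}^{\alpha\beta}$, they are determined by the ranks of $(A,B)$ through
\begin{gather*}
d_j=\rho_{j+1}^{11}-\rho_{j+1}^{10}-\rho_{j+1}^{01}+\rho_{j+1}^{00},\qquad
b_j+d_j=\Delta_j^{10}-\Delta_j^{00},\\
c_j+d_j=\Delta_j^{01}-\Delta_j^{00},\qquad
a_j+b_j+c_j+d_j=\Delta_{j-1}^{00}-\Delta_j^{00}.
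\end{gather*}
\end{lemma}

\begin{proof}
The matrix $M=M(A,B)$ maps each of the summands of $\bK^m\oplus\bK^n$ to the other. Hence the kernel and the image of each power of $M$ are sums of their intersections with these summands. On the image of $M^{m+n}$ both $A$ and $B$ are bijective, which gives the block $(I,C)$. On the complementary subspace $\ker M^{m+n}$, a Jordan basis is generated by bases of complements to $\ker M^{i-1}+M\ker M^{i+1}$ in $\ker M^i$. These can be chosen with every vector in $\bK^m$ or in $\bK^n$, and then every Jordan chain is a string. The formulas follow from~\eqref{eq:ranks}, because $(I,C)$ adds the same constant to all ranks.
\end{proof}

Thus every nilpotent pair is equivalent to exactly one type, and $\le$ is a partial order. From now on we fix $(A,B)$ and a decomposition~\eqref{eq:canonical}. For $j\ge1$ we put
\begin{equation}\label{eq:ew}
e_j=a_j-(p-1)d_{j-1},\qquad w_j=\sum_{i\ge j}(e_i+b_i+c_i).
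\end{equation}
The Jordan blocks of $C$ are those of $AB$ with nonzero eigenvalues.

\begin{lemma}\label{lem:fitting}
A matrix $X$ solves~\eqref{eq:main} if and only if $X=V\diag(Y,X_0)U^{-1}$ with $Y^p=C$ and $\Phi(A_0,X_0)=(A_0,B_0)$. In that case $(A_0,X_0)$ is nilpotent.
\end{lemma}

\begin{proof}
We may take $U=I$ and $V=I$. A solution satisfies $X(AB)=X(AX)^p=(BA)X$, where $AB=\diag(C,A_0B_0)$ and $BA=\diag(C,B_0A_0)$. Each off-diagonal block of $X$ therefore intertwines an invertible matrix with a nilpotent one, and so vanishes. For block diagonal $X$ the equation splits as stated. Finally, $(A_0X_0)^p=A_0B_0$ is nilpotent.
\end{proof}

For the next lemma, cf.~\cite[Chapter~VIII]{Gant}.

\begin{lemma}\label{lem:roots}
Let $R$ be a complex polynomial in $C$ with $R^p=C$. The complex $p$-th roots of $C$ are the matrices $RD$ with $D^p=I$ and $DC=CD$. Under conjugation by invertible matrices commuting with $C$ they form $\kappa$ orbits $\cR_1,\ldots,\cR_\kappa$, with $\kappa$ as in~\eqref{eq:kappa}. Each orbit is Zariski closed, irreducible and connected.

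A real $C$ has a real $p$-th root if and only if $p$ is odd or $\mu_{\lambda,k}$ is even for all $\lambda<0$ and all $k$.
\end{lemma}

\begin{proof}
The matrix $R$ exists by Hermite interpolation. A root $Y$ commutes with $C$, hence with $R$, and one takes $D=R^{-1}Y$. The converse is clear. An orbit is specified by distributing the Jordan blocks of $C$ among the $p$ eigenspaces of $D$, which can be done in $\kappa$ ways.

For $\omega^p=1$ let $E_\omega=\frac1p\sum_{i=0}^{p-1}(D/\omega)^i$ be the spectral projection. The numbers $\rank(C-\lambda I)^kE_\omega$ determine the orbit, and their sum over $\omega$ does not depend on $D$. So upper bounds on these numbers already define the orbit, which is therefore closed. It is irreducible and connected because the acting group is Zariski open in a complex vector space.

For $\theta\ne0$ the power $J_k(\theta)^p$ of a Jordan block is similar to $J_k(\theta^p)$. Also, real matrices similar over $\bC$ are similar over $\bR$. Hence a real root exists exactly when roots of the eigenvalues can be chosen, block by block, so that the resulting multiset of Jordan blocks is closed under conjugation. This is the stated condition.
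\end{proof}

\section{Splitting of Strings}
It remains to find the set $\cT$ of all types $\tau$ for which $\Phi(\tau)$ is equivalent to $(A_0,B_0)$. This set is finite, since its members have a fixed size.

A \emph{packet} is a triple of integers $(s,\eps,\delta)$ with $s\ge0$, $\eps,\delta\in\{0,1\}$ and $s+\eps+\delta\le p$. \emph{Placed at level} $j\ge0$, it gives the string $[pj+s,\eps,\delta]$. The packets $(0,0,0)$ and $(p,0,0)$ are \emph{trivial}. The strings $[pj+p-1,1,1]$ are \emph{exceptional}. By division with remainder, a nonempty string has exactly one of the following forms: an exceptional string, a string $[pj,0,0]$ with $j\ge1$, or a nontrivial packet placed at some level. In the last case the packet and the level are unique.

The following lemma extends the familiar splitting of a power of a nilpotent Jordan block. Exponents denote multiplicities.

\begin{lemma}\label{lem:split}
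For every packet $(s,\eps,\delta)$ and every $j\ge0$, up to permutations of the two bases,
\begin{align*}
\Phi[pj+s,\eps,\delta]&=[j+1,0,0]^{s}\oplus[j,1,0]^{\eps}\oplus[j,0,1]^{\delta}\oplus[j,0,0]^{p-s-\eps-\delta},\\
\Phi[pj+p-1,1,1]&=[j+1,0,0]^{p-1}\oplus[j,1,1].
\end{align*}
\end{lemma}

\begin{proof}
Consider $[k,\eps,\delta]$ with $k=pj+s$ and $0\le s\le p-1$. The matrix $X(AX)^{p-1}$ sends $u_i$ to $v_{i+p}$. So the basis vectors with indices in one residue class modulo $p$ span one string of the image. Each of the classes $1,\ldots,s$ contains $j+1$ of the indices $1,\ldots,k$, and each of the classes $s+1,\ldots,p$ contains $j$ of them. The vector $u_0$, if present, lies in class $p$. The vector $v_{k+1}$, if present, lies in class $s+1$. These two classes coincide exactly when $s=p-1$. This proves both formulas for $s<p$. The packet $(p,0,0)$ at level $j$ gives the same string as $(0,0,0)$ at level $j+1$.
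\end{proof}

For a finite multiset $L$ of packets put
\[b(L)=\sum\eps,\qquad c(L)=\sum\delta,\qquad y(L)=\sum s,\qquad x(L)=\sum(p-s-\eps-\delta).\]

\begin{definition}\label{def:packing}
A \emph{packing} is a sequence $(L_j)_{j\ge0}$ of finite multisets of nontrivial packets, almost all empty, such that $b(L_j)=b_j$ and $c(L_j)=c_j$ for $j\ge0$, and
\[f_j=\frac{e_j-x(L_j)-y(L_{j-1})}{p}\]
is a nonnegative integer for $j\ge1$. Its type consists, for all $j$, of the packets of $L_j$ placed at level $j$, of $d_j$ copies of $[pj+p-1,1,1]$, and, when $j\ge1$, of $f_j$ copies of $[pj,0,0]$.
\end{definition}

Comparing multiplicities with the help of Lemma~\ref{lem:split} shows that this is a bijection from packings to $\cT$. We identify the two sets. For $\tau\in\cT$, permutations of the bases turn $\Phi(\tau)$ into $(A_0,B_0)$. The same permutations turn $\tau$ into a pair $(A_0,X_\tau)$. We fix one such $X_\tau$ for each $\tau$. It is a $0$--$1$ matrix with at most one $1$ in each row and column.

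To decide whether a packing exists we first treat a single level. For $b,c\ge0$, let $\cL(N,b,c,y)$ be the set of multisets $L$ of $N$ packets, trivial ones allowed, with $b(L)=b$, $c(L)=c$ and $y(L)=y$. We order it by placing the packets at level $0$. Placing them at any level $j$ gives the same order. Indeed, by~\eqref{eq:ranks}, the ranks with $i\le pj$ are then constant on $\cL(N,b,c,y)$, and the other ranks are shifted by $pj$.

We shall use the following consequence of the convexity of $\sigma\mapsto(\sigma-i)_+$.
\begin{enumerate}
\item[$(*)$] If two entries $\sigma\ge\sigma'\ge1$ of a list of nonnegative integers are replaced by $\sigma+1$ and $\sigma'-1$, then none of the sums $\sum(\,\cdot-i)_+$, $i\ge0$, decreases, and at least one increases.
\end{enumerate}

\begin{lemma}\label{lem:balanced}
The set $\cL(N,b,c,y)$ is nonempty if and only if $N\ge\max(b,c)$ and $0\le y\le pN-b-c$. In that case it has a least element.
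\end{lemma}

\begin{proof}
Necessity and the case $N=0$ are clear. Assume the inequalities with $N\ge1$. For each residue class modulo $N$, let $\eps,s,\delta$ count its members in the intervals
\[(-b,0],\qquad(0,y],\qquad(y,y+c],\]
respectively. Then $\eps,\delta\le1$ and $s+\eps+\delta\le p$, so the $N$ triples form an element of $\cL(N,b,c,y)$. For fixed $\alpha,\beta$, the numbers $s+\alpha\eps+\beta\delta$ count the members of the classes in a single interval. Hence they differ by at most $1$. By $(*)$, such a list minimizes every sum $\sum(\,\cdot-i)_+$ among lists of the same length and total.
\end{proof}

Call an integer sequence $t=(t_j)_{j\ge0}$ \emph{admissible} if $t_0=m+n$ and
\begin{equation}\label{eq:admissible}
t_j-t_{j+1}\ge\max(b_j,c_j),\qquad w_j-e_j\le pt_j\le w_j\qquad\text{for }j\ge1.
\end{equation}
Such a sequence is eventually zero. Put
\[\cL_j(t)=\cL(t_j-t_{j+1},\,b_j,\,c_j,\,w_{j+1}-pt_{j+1}),\qquad j\ge0.\]
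Let $\cT(t)$ be the set of types obtained by placing some $K_j\in\cL_j(t)$ at level $j$ and adding $d_j$ copies of $[pj+p-1,1,1]$, for every $j\ge0$.

\begin{lemma}\label{lem:cover}
The set $\cT$ is the union of the sets $\cT(t)$ over all admissible $t$. Each $\cT(t)$ is nonempty and has a least element.
\end{lemma}

\begin{proof}
Let $t$ be admissible. For $j\ge1$ the conditions of Lemma~\ref{lem:balanced} for $\cL_j(t)$ follow from~\eqref{eq:admissible}, because $w_j-e_j=w_{j+1}+b_j+c_j$. For $j=0$ they follow from $0\le t_1\le pt_1\le w_1$ and from $w_1+b_0+c_0\le m+n$. The last inequality holds because its left side is at most the number of strings of $(A_0,B_0)$. The least elements of the sets $\cL_j(t)$ now give a least element of $\cT(t)$. For any choice of the $K_j$ and any $j\ge1$,
\[x(K_j)+y(K_{j-1})=(pt_j-w_j+e_j)+(w_j-pt_j)=e_j.\]
Hence $\cT(t)\subset\cT$ by Lemma~\ref{lem:split}.

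Conversely, let $(L_j)$ be a packing. Form $K_j$ by adding $f_j$ copies of $(0,0,0)$ to $L_j$. Here $f_0\ge0$ is chosen so that there are $m+n$ packets in all, which is possible because a type in $\cT$ has at most $m+n$ strings. Put $t_j=\sum_{i\ge j}|K_i|$. We have $e_i=x(K_i)+y(K_{i-1})$ and $p|K_i|=x(K_i)+y(K_i)+b_i+c_i$ for $i\ge1$. Summation over $i\ge j$ gives
\begin{equation}\label{eq:congruence}
w_j=pt_j+y(L_{j-1}),\qquad j\ge1.
\end{equation}
Since $0\le y(L_{j-1})\le e_j$ and $|K_j|\ge\max(b_j,c_j)$, the sequence $t$ is admissible, and $K_j\in\cL_j(t)$.
\end{proof}

\section{Main Result}
Let $H$ be the stabilizer of $(A_0,B_0)$. It consists of the invertible solutions $(S,T)$ over $\bK$ of the linear system
\[SA_0=A_0T,\qquad TB_0=B_0S.\]

\begin{theorem}\label{thm:main}
Let $p\ge2$, $A\in\bK^{m\times n}$ and $B\in\bK^{n\times m}$, with the notation of Lemma~\ref{lem:canonical} and~\eqref{eq:ew}.
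\begin{enumerate}[i)]
\item If $\bK=\bC$ or $p$ is odd, then~\eqref{eq:main} has a solution over $\bK$ if and only if~\eqref{eq:crit} holds. If $\bK=\bR$ and $p$ is even, it has one if and only if~\eqref{eq:crit} holds and $\mu_{\lambda,k}$ is even for all $\lambda<0$ and all $k$.
\item The solutions over $\bK$ are exactly the matrices
\begin{equation}\label{eq:solution}
X=V\diag(Y,\,TX_\tau S^{-1})U^{-1},
\end{equation}
where $Y$ is a $p$-th root of $C$ over $\bK$, $\tau$ is a packing, and $(S,T)\in H$. Both $Y$ and $\tau$ are determined by $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with ii). Write a solution as in Lemma~\ref{lem:fitting}. The pair $(A_0,X_0)$ has a unique type $\tau$, and $\tau\in\cT$. Thus $(A_0,X_0)=(S,T)\cdot(A_0,X_\tau)$ for some invertible $S,T$. Applying $\Phi$ gives $(S,T)\in H$. Conversely, for $(S,T)\in H$ the pair $(A_0,TX_\tau S^{-1})$ has type $\tau$, and its image under $\Phi$ is $(S,T)\cdot(A_0,B_0)=(A_0,B_0)$.

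For i), by ii) and Lemmas~\ref{lem:roots} and~\ref{lem:cover}, we must show that~\eqref{eq:crit} is equivalent to the existence of an admissible sequence. If $t$ is admissible and $1\le i\le j$, then
\[\left\lceil\frac{w_j-e_j}{p}\right\rceil+\sum_{k=i}^{j-1}\max(b_k,c_k)\le t_j+(t_i-t_j)\le\left\lfloor\frac{w_i}{p}\right\rfloor.\]

Now assume~\eqref{eq:crit} and put $r=\rank A$. Every string $[k,\eps,\delta]$ of $(A_0,B_0)$ has $k\le r$. Hence $b_j=c_j=w_j-e_j=0$ for $j>r$, and $w_j=0$ for $j>r+1$. So the inequality in~\eqref{eq:crit} holds for all $1\le i\le j$: if $j>r+1$, it either repeats the case $j=r+1$ or reads $0\le0$. Define $t_0=m+n$ and
\[t_i=\max_{j\ge i}\left(\left\lceil\frac{w_j-e_j}{p}\right\rceil+\sum_{k=i}^{j-1}\max(b_k,c_k)\right),\qquad i\ge1.\]
The term $j=i$ gives $pt_i\ge w_i-e_i$. The other terms give $t_i\ge t_{i+1}+\max(b_i,c_i)$. The assumed inequalities give $pt_i\le w_i$. Thus $t$ is admissible.
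\end{proof}

\begin{remark}
The last formula and Lemma~\ref{lem:balanced} construct a matrix $X_\tau$ without any search through packings. For $A=I$ we have $b_j=c_j=d_j=0$, and $w_j$ is the number of nilpotent Jordan blocks of $B$ of size at least $j$. Then~\eqref{eq:crit} says that each interval $[w_{j+1},w_j]$ contains a multiple of $p$, which is the criterion of~\cite{CL,Ps}.
\end{remark}

The equivalence~\eqref{eq:source} is the case $p=2$, $q=1$ of the following corollary.

\begin{corollary}\label{cor:svd}
Let $W=U_1\diag(\Sigma_r,0)V_1^*$ be a singular value decomposition over $\bK$, where $r=\rank W$. For an integer $q\ge0$ let
\begin{equation}\label{eq:svdpair}
A=(WW^*)^qW,\qquad B=W^+(WW^*)^{q(p-1)}.
\end{equation}
Then the solutions of~\eqref{eq:main} are $X=V_1\diag(\Sigma_r^{-1}D,X_0)U_1^*$, where $D^p=I$, the matrix $D$ commutes with $\Sigma_r^q$, and $X_0$ is arbitrary.
\end{corollary}

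\begin{proof}
In~\eqref{eq:canonical} take $U=U_1$, $V=V_1\diag(\Sigma_r^{-2q-1},I)$ and $C=\Sigma_r^{2qp}$. Then $A_0=0$ and $B_0=0$, so Lemma~\ref{lem:fitting} puts no condition on $X_0$. Apply Lemma~\ref{lem:roots} with the real matrix $R=\Sigma_r^{2q}$.
\end{proof}

\section{The Reverse Order Law}
The case $p=2$, $q=1$ of the next statement is~\cite[Theorem~6.3]{Ked}, where it is deduced from a characterization of Tian. The argument below needs only the equality of ranks in~\cite[Lemma~3.4]{Ked}, namely $\rank(W_2^+W_1^+)=\rank(W_1W_2)$.

\begin{corollary}
Let $W=W_1W_2$ and let $A,B$ be given by~\eqref{eq:svdpair}. Then $W_2^+W_1^+$ solves~\eqref{eq:main} if and only if $W^+=W_2^+W_1^+$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:svd}, $W^+$ is a solution. Suppose that $X=W_2^+W_1^+$ is a solution, so that $WX=U_1\diag(D,0)U_1^*$. The nonzero eigenvalues of $WX$ are those of $(W_1^+W_1)(W_2W_2^+)$. This is a product of two orthogonal projections, so they are positive. Together with $D^p=I$ this forces $D=I$. Since $\rank X=\rank W$, also $X_0=0$.
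\end{proof}

\section{Components of the Solution Set}
In this section $\bK=\bC$ and~\eqref{eq:main} is solvable. Put
\[\cO_\tau=\{TX_\tau S^{-1}:(S,T)\in H\},\qquad \cS=\bigcup_{\tau\in\cT}\cO_\tau.\]
Formula~\eqref{eq:solution} identifies the solution set with $(\cR_1\cup\cdots\cup\cR_\kappa)\times\cS$. The group $H$ is Zariski open in a vector space, so each $\cO_\tau$ is irreducible and connected. The Zariski and Euclidean closures of an orbit agree.

We use Kempken's theorem on cyclic quivers~\cite{Kem}, see also~\cite[\S11]{Lus} and~\cite[\S2]{Mag}. For two vertices it says the following. \emph{Given nilpotent complex pairs of the same size and of types $\tau$ and $\tau'$, the first lies in the closure of the equivalence class of the second if and only if $\tau\le\tau'$.}

The next two lemmas follow the plan used in~\cite{dSP} for $A=I$: lift degenerations through an orbit map, then connect the types.

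\begin{lemma}\label{lem:closure}
For $\tau,\tau'\in\cT$ we have $\cO_\tau\subset\overline{\cO_{\tau'}}$ if and only if $\tau\le\tau'$.
\end{lemma}

\begin{proof}
Necessity is the semicontinuity of rank. If $\tau\le\tau'$, Kempken's theorem gives group elements $g_k$ with $g_k\cdot(A_0,X_{\tau'})\to(A_0,X_\tau)$. Applying $\Phi$ gives $g_k\cdot(A_0,B_0)\to(A_0,B_0)$. An orbit of a complex algebraic group is a locally closed submanifold, and the orbit map is a submersion onto it. Hence there are $\tilde g_k\to1$ with $\tilde g_k\cdot(A_0,B_0)=g_k\cdot(A_0,B_0)$. Then $\tilde g_k^{-1}g_k\in H$ and $\tilde g_k^{-1}g_k\cdot(A_0,X_{\tau'})\to(A_0,X_\tau)$.
\end{proof}

\begin{lemma}\label{lem:connected}
The set $\cS$ is connected.
\end{lemma}

\begin{proof}
For admissible $t$, the union of the orbits $\cO_\tau$ with $\tau\in\cT(t)$ is connected, because by Lemmas~\ref{lem:cover} and~\ref{lem:closure} one of these orbits lies in the closure of all the others. It remains to join any two admissible sequences $t\ne t'$ by steps along which the sets $\cT(\cdot)$ intersect.

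After exchanging $t$ and $t'$ if necessary, there is a largest $j\ge1$ with $t_j>t'_j$. Let $t^-$ be $t$ with $t_j$ lowered by $1$. It is admissible, since
\[t_j-1\ge t'_j\ge t'_{j+1}+\max(b_j,c_j)\ge t_{j+1}+\max(b_j,c_j).\]
Choose $K_{j-1}\in\cL_{j-1}(t)$ and $K_j\in\cL_j(t^-)$. Adding $(p,0,0)$ to $K_{j-1}$ gives an element of $\cL_{j-1}(t^-)$. Adding $(0,0,0)$ to $K_j$ gives an element of $\cL_j(t)$. Either addition contributes the string $[pj,0,0]$, and $\cL_i(t)=\cL_i(t^-)$ at all other levels. Hence $\cT(t)\cap\cT(t^-)\ne\emptyset$. Induction on $\sum_i|t_i-t'_i|$ finishes the proof.
\end{proof}

By Lemma~\ref{lem:closure}, the irreducible components of $\cS$ correspond to the maximal elements of $\cT$. We now find them.

\begin{definition}\label{def:extremal}
A packet $(s,\eps,\delta)$ is \emph{low} if $s=0$, \emph{high} if $s+\eps+\delta=p$, and \emph{partial} if it is neither. A multiset $L$ of packets is \emph{extremal} if
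\begin{enumerate}[a)]
\item it does not contain both $(0,1,0)$ and $(0,0,1)$, and it does not contain both $(p-1,1,0)$ and $(p-1,0,1)$;
\item it contains at most one partial packet, and such a packet has $\eps=\min(b(L),1)$ and $\delta=\min(c(L),1)$.
\end{enumerate}
A packing $(L_j)$ is \emph{extremal} if every $L_j$ is.
\end{definition}

Adding or removing trivial packets does not affect extremality.

\begin{lemma}\label{lem:moves}
Every maximal element of $\cT$ is extremal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}, we stay in $\cT$ when two packets at one level are replaced by two packets with the same coordinatewise sum. Suppose some $L_j$ is not extremal. We give such a replacement that raises the type strictly. In each case this is checked by applying $(*)$ to the four lists of numbers $s+\alpha\eps+\beta\delta$.

If a) fails, use one of
\[(0,1,0),(0,0,1)\to(0,1,1),(0,0,0),\qquad
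(p-1,1,0),(p-1,0,1)\to(p-2,1,1),(p,0,0).\]
Up to order, the first changes only the list with $\alpha=\beta=1$, from $1,1$ to $2,0$. The second changes only the list with $\alpha=\beta=0$, from $p-1,p-1$ to $p,p-2$.

Next suppose that $L_j$ contains a partial packet $(s,0,\delta)$ and a packet $(s',1,\delta')$. Put $\sigma_\beta=s+\beta\delta$ and $\sigma'_\beta=s'+\beta\delta'$. The two integers $\sigma_\beta-\sigma'_\beta$, $\beta=0,1$, differ by at most $1$. If one of them is positive, then both are nonnegative, and we replace the two packets by
\[(s,1,\delta),\ (s',0,\delta').\]
The lists with $\alpha=0$ are unchanged, and those with $\alpha=1$ change from $\sigma_\beta,\sigma'_\beta+1$ to $\sigma_\beta+1,\sigma'_\beta$. This is a permutation if $\sigma_\beta=\sigma'_\beta$ and a strict increase otherwise. If neither integer is positive, we replace the two packets by
\[(s-1,1,\delta),\ (s'+1,0,\delta').\]
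The lists with $\alpha=1$ are unchanged, and those with $\alpha=0$ change from $\sigma_\beta,\sigma'_\beta$ to $\sigma_\beta-1,\sigma'_\beta+1$, a strict increase. All the new triples are packets because $(s,0,\delta)$ is partial. The same argument applies with $\eps$ and $\delta$ interchanged.

In the remaining case, $L_j$ contains two partial packets $(s,\eps,\delta)$ and $(s',\eps,\delta)$ with $s\ge s'$. Replace $s,s'$ by $s+1,s'-1$.
\end{proof}

\begin{lemma}\label{lem:antichain}
If $L\le L'$ are extremal elements of $\cL(N,b,c,y)$, then $L=L'$.
\end{lemma}

\begin{proof}
Let $h^{\alpha\beta}$ and $l^{\alpha\beta}$ count the packets with $s+\alpha\eps+\beta\delta$ equal to $p$ and to $0$, respectively. By~\eqref{eq:ranks},
\[h^{\alpha\beta}=\rho_{p-1}^{\alpha\beta},\qquad l^{\alpha\beta}=N-(y+\alpha b+\beta c)+\rho_1^{\alpha\beta}.\]
So none of these numbers decreases from $L$ to $L'$. There are $h^{11}$ high packets, of which $h^{01}$ have $\eps=0$ and $h^{10}$ have $\delta=0$. There are $l^{00}$ low packets, of which $l^{10}$ have $\eps=0$ and $l^{01}$ have $\delta=0$. Since $p-\eps-\delta=(p-2)+(1-\eps)+(1-\delta)$,
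\begin{equation}\label{eq:count}
\begin{aligned}
y&=(p-2)h^{11}+h^{01}+h^{10}+y_*,\\
pN-b-c-y&=(p-2)l^{00}+l^{10}+l^{01}+x_*.
\end{aligned}
\end{equation}
Here $y_*$ and $x_*$ are the contributions of the partial packet to $y(\cdot)$ and $x(\cdot)$, or zero if there is none. Put $\nu=\min(b,1)+\min(c,1)$.

Suppose first that $\nu<p$. By b), $0\le x_*,y_*<p-\nu$. If $b=0$ then $h^{01}=h^{11}$, and if $c=0$ then $h^{10}=h^{11}$. So an increase of $h^{11}$ would increase $y-y_*$ by at least $p-\nu$, which is impossible. In the same way $l^{00}$ does not increase. No packet is both low and high, because $\eps+\delta\le\nu<p$. Therefore $L$ and $L'$ have equally many partial packets, and by b) these have the same $\eps$ and $\delta$. Counting the $N-b$ packets with $\eps=0$ shows that $h^{01}+l^{10}$ is the same for $L$ and $L'$. Hence so is each summand. Counting those with $\delta=0$ gives the same for $h^{10}$ and $l^{01}$.

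Suppose next that $\nu=p$, so that $p=2$. By b) there is no partial packet. Now~\eqref{eq:count} shows directly that $h^{01},h^{10},l^{10},l^{01}$ agree for $L$ and $L'$.

In both cases, a) shows that $(p,0,0)$, $(p-1,1,0)$ and $(p-1,0,1)$ have multiplicities
\[\min(h^{10},h^{01}),\qquad(h^{10}-h^{01})_+,\qquad(h^{01}-h^{10})_+.\]
Likewise $l^{10}$ and $l^{01}$ determine the multiplicities of $(0,0,0)$, $(0,1,0)$ and $(0,0,1)$. If $\nu<p$, then $h^{11}$ and $l^{00}$ determine those of $(p-2,1,1)$ and $(0,1,1)$, and $y$ determines the partial packet. If $\nu=p$, the only other possible packet is $(0,1,1)$, and $N$ determines its multiplicity.
\end{proof}

Let $z(A,X)$ be the dimension of the space of matrices commuting with $M(A,X)$. By the formula of Frobenius~\cite[Chapter~VIII]{Gant}, it is the sum of $\min(k,k')$ over all ordered pairs of Jordan blocks of $M(A,X)$ with equal eigenvalues, where $k,k'$ are their sizes.

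\begin{theorem}\label{thm:components}
Let $\bK=\bC$ and assume that~\eqref{eq:main} is solvable.
\begin{enumerate}[i)]
\item The connected components of the solution set are the $\kappa$ sets $\cR_i\times\cS$.
\item Its irreducible components are the sets $\cR_i\times\overline{\cO_\tau}$, where $1\le i\le\kappa$ and $\tau$ is an extremal packing. These sets are pairwise distinct.
\item For every packing $\tau$ and every solution $X$ in $\cR_i\times\cO_\tau$,
\[\dim\bigl(\cR_i\times\overline{\cO_\tau}\bigr)=\tfrac12\bigl(z(A,B)-z(A,X)\bigr).\]
\end{enumerate}
\end{theorem}

\begin{proof}
Claim i) follows from Lemmas~\ref{lem:roots} and~\ref{lem:connected}.

For ii), in view of Lemmas~\ref{lem:roots}, \ref{lem:closure} and~\ref{lem:moves}, it remains to show that an extremal packing $\tau=(L_j)$ is maximal. Choose a maximal $\tau'=(L'_j)$ with $\tau\le\tau'$. It is extremal by Lemma~\ref{lem:moves}. As in the proof of Lemma~\ref{lem:cover}, add trivial packets so that the non-exceptional strings of $\tau$ are represented by exactly $m+n$ packets.

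Fix $j$. Keep the packets at level $j$, replace each packet at a higher level by $(p,0,0)$, and replace each packet at a lower level by $(0,0,0)$. Call the resulting multiset $\widehat L$, and define $\widehat L'$ from $\tau'$ in the same way. Both are extremal. By~\eqref{eq:ranks},
\[\rho_i^{\alpha\beta}(\widehat L)=\rho_{pj+i}^{\alpha\beta}(\tau)-\rho_{pj+p}^{\alpha\beta}(\tau)-\eta_i^{\alpha\beta},\qquad0\le i\le p,\]
where $\eta_i^{\alpha\beta}$ is the contribution of the exceptional strings to the difference. These strings are the same for $\tau$ and $\tau'$. By~\eqref{eq:fixed}, so are the ranks with indices $pj$ and $pj+p$. Thus $\widehat L$ and $\widehat L'$ belong to the same set $\cL(m+n,b_j,c_j,y)$, and $\widehat L\le\widehat L'$. They are equal by Lemma~\ref{lem:antichain}. Removing the trivial packets gives $L_j=L'_j$. Hence $\tau=\tau'$.

For iii) we use the halving argument of Kostant and Rallis~\cite{KR}. Let $M=M(A,X)$. The map $P\mapsto[M,P]$ sends block diagonal matrices to block antidiagonal ones, and conversely. The trace form is nondegenerate on both spaces, and $\tr([M,P]Q)=-\tr(P[M,Q])$. So the two restrictions have the same rank, namely $\frac12((m+n)^2-z(A,X))$. The stabilizer of $(A,X)$ is open in the kernel of the first restriction, and therefore has dimension $\frac12(z(A,X)+(m-n)^2)$. The same computation applies to $(A,B)$, whose stabilizer contains that of $(A,X)$.

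An element of the stabilizer of $(A,B)$ commutes with $(AB,BA)$, so it is block diagonal in the bases~\eqref{eq:canonical}. This stabilizer is thus the product of $H$ and the group of invertible matrices commuting with $C$. Its orbit through $X$ is $\cR_i\times\cO_\tau$, and subtracting the two dimensions gives iii).
\end{proof}

\begin{corollary}\label{cor:irreducible}
Let~\eqref{eq:main} be solvable over $\bC$, and let $b_j+c_j\le1$ for all $j$. Then every connected component of the solution set is irreducible. In particular, the set of $p$-th roots of a nilpotent complex matrix is empty or irreducible.
\end{corollary}

\begin{proof}
A nontrivial packet with $\eps=\delta=0$ is partial. So in an extremal packing each $L_j$ has at most one element, by b). Hence $L_j$ is determined by $y(L_j)\in\{0,\ldots,p-1\}$. By~\eqref{eq:congruence}, $y(L_j)\equiv w_{j+1}\pmod p$, so there is only one extremal packing. If $A=I$ and $B$ is nilpotent, then $b_j=c_j=0$ and $\kappa=1$.
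\end{proof}

For the Riccati equation the components are counted by lattice points.

\begin{corollary}\label{cor:quadratic}
If $XAX=B$ is solvable over $\bC$, then the irreducible components in each connected component correspond bijectively to the integer sequences $(\gamma_j)_{j\ge0}$, almost all zero, such that
\begin{enumerate}[i)]
\item $-c_j\le\gamma_j\le b_j$ if $b_j+c_j>0$, and $\gamma_j\in\{0,1\}$ if $b_j=c_j=0$;
\item $e_j-|\gamma_{j-1}|-|b_j-c_j-\gamma_j|$ is even and nonnegative for all $j\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $p=2$ the only partial packet is $(1,0,0)$. If $b_j=c_j=0$, an extremal $L_j$ consists of $\gamma_j\in\{0,1\}$ copies of it. Otherwise it does not occur, and we let $\gamma_j$ be the multiplicity of $(1,1,0)$ minus that of $(1,0,1)$. The multiplicity of $(0,1,0)$ minus that of $(0,0,1)$ is then $b_j-c_j-\gamma_j$. By a), these two differences determine the four multiplicities. The multiplicity of $(0,1,1)$ must be
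\[b_j-(\gamma_j)_+-(b_j-c_j-\gamma_j)_+=\min(b_j,\,c_j,\,b_j-\gamma_j,\,c_j+\gamma_j),\]
which is nonnegative exactly when i) holds. In both cases $y(L_j)=|\gamma_j|$ and $x(L_j)=|b_j-c_j-\gamma_j|$, so ii) is the condition on $f_j$ in Definition~\ref{def:packing}.
\end{proof}

\section{Examples}
\begin{example}
Let $p=2$, $a\ge0$ and
\[A=\begin{bmatrix}0\\I_2\end{bmatrix}\oplus I_a,\qquad B=\begin{bmatrix}I_2&0\end{bmatrix}\oplus0_a,\]
where the first summands have sizes $4\times2$ and $2\times4$. For every $a$, both $AB$ and $BA$ have square roots, and $\rank B\le\rank A$. The pair is $[1,1,0]^2\oplus[1,0,0]^a$, so $b_1=2$, $e_1=a$ and $w_1=a+2$. The inequalities~\eqref{eq:crit} with $i=j$ all hold. Those with $i=1<j$ read $2\le\lfloor(a+2)/2\rfloor$, and the rest are trivial. Thus $XAX=B$ is solvable exactly when $a\ge2$. In particular, the inequalities with $i<j$ cannot be omitted.
\end{example}

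\begin{example}
Let $A\in\bC^{m\times n}$ have rank $r$ and not be invertible. For $XAX=0$ we have $e_1=r$, $b_0=m-r$ and $c_0=n-r$. By Corollary~\ref{cor:quadratic}, the irreducible components correspond to the integers $\gamma_0\equiv r\pmod2$ with
\[-\min(r,n-r)\le\gamma_0\le\min(r,m-r).\]
For $A=\diag(1,0)$ there are two. The Jordan blocks of $M(A,0)$ have sizes $2,1,1$, and those of $M(A,X)$ for an extremal $X$ have sizes $3,1$. So both components have dimension $\frac12(10-6)=2$. They consist of the matrices with zero first row and of those with zero first column.

For the same $A$, with $B=0$ and $p=3$, the only extremal packing is $L_0=\{(1,1,1)\}$. It gives one component, of dimension $\frac12(10-4)=3$. This is the hyperplane $x_{11}=0$.
\end{example}

\begin{example}
Let the distinct positive singular values of $W\in\bC^{m\times n}$ have multiplicities $s_1,s_2,\ldots$, with sum $r$. The solution set of $XWW^*WX=W^*$ has $\prod_i(s_i+1)$ connected components, all irreducible. If every $s_i=1$, they are affine spaces of dimension $(m-r)(n-r)$. This corrects the value $r(m+n-r)$ given in~\cite[Section~7]{Ked}.

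The equation $XWX=W^+$ is the case $q=0$ of Corollary~\ref{cor:svd}, where $D$ need not commute with $\Sigma_r$. So the two equations are not equivalent in general, contrary to~\cite[Remark~6.5]{Ked}. For instance,
\[W=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad X=\begin{bmatrix}0&1\\1/2&0\end{bmatrix}\]
give $XWX=W^{-1}$, whereas $XWW^*WX=\diag(4,1/2)\ne W^*$.
\end{example}

\begin{thebibliography}{99}
\bibitem{Ked} O.~K\k{e}dzierski. The reverse order law and the Riccati equation. arXiv:2409.09035, September 2024.

\bibitem{DP} N.~M. Dobrovol'skaya and V.~A. Ponomarev. A pair of counter-operators. \emph{Uspekhi Mat. Nauk}, 20(6), 1965.

\bibitem{HM} R.~A. Horn and D.~I. Merino. Contragredient equivalence: a canonical form and some applications. \emph{Linear Algebra Appl.}, 214:43--92, 1995.

\bibitem{Gant} F.~R. Gantmacher. \emph{The Theory of Matrices}, volume~1. Chelsea, New York, 1959.

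\bibitem{CL} G.~W. Cross and P.~Lancaster. Square roots of complex matrices. \emph{Linear and Multilinear Algebra}, 1:289--293, 1974.

\bibitem{Ps} P.~J. Psarrakos. On the $m$th roots of a complex matrix. \emph{Electron. J. Linear Algebra}, 9:32--41, 2002.

\bibitem{dSP} C.~de Seguins Pazzis. The space of all $p$-th roots of a nilpotent complex matrix is path-connected. arXiv:1812.02203, 2018.

\bibitem{KL} D.~Kressner and X.~Liu. Structured canonical forms for products of (skew-)symmetric matrices and the matrix equation $XAX=B$. \emph{Electron. J. Linear Algebra}, 26:215--230, 2013.

\bibitem{Ohio} Quadratic matrix equations. \emph{The Ohio Journal of Science}, 74(5):273--277, 1974.

\bibitem{Kem} G.~Kempken. \emph{Eine Darstellung des K\"ochers $\tilde A_k$}. Bonner Mathematische Schriften 137, 1982.

\bibitem{Lus} G.~Lusztig. Canonical bases arising from quantized enveloping algebras. \emph{J. Amer. Math. Soc.}, 3:447--498, 1990.

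\bibitem{Mag} P.~Magyar. Affine Schubert varieties and circular complexes. arXiv:math/0210151, 2002.

\bibitem{KR} B.~Kostant and S.~Rallis. Orbits and representations associated with symmetric spaces. \emph{Amer. J. Math.}, 93:753--809, 1971.
\end{thebibliography}

\end{document}
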